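# Separating phase from amplitude for sparsely observed metric space valued trajectories, with uniform rates for Fréchet regression on the latent time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Existing theory for time warping of metric space valued trajectories excludes amplitude variation and requires many observations per subject. We remove both restrictions, while leaving the amplitude process, the warping distribution and the noise unknown and nonparametric. Under a completeness condition, two observations per subject determine the mean and covariance of the registered process, and three determine its entire law. Neither number can be reduced. The condition is generic in every infinite compact metric space. For generic distribution valued processes it holds under every unbiased perturbation. The proof leads to a version of local Fréchet regression whose predictor is the unobserved latent time and whose weights solve linear equations. With two observations per subject this estimator is uniformly consistent, attains the minimax rate over a class of severely ill-posed models, and comes arbitrarily close to the parametric rate in smooth, mildly ill-posed models.

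KEY WORDS: Random objects, Sparse functional data, Registration, Identifiability, Measurement error, Minimax rates.

## 1 Introduction

Longitudinal studies often record objects, such as distributions or correlation matrices, for which a distance is the natural structure. Their mean trajectories can be estimated by local Fréchet regression (Petersen and Müller, 2019). Chen and Müller (2022) proved uniform convergence of this method and used it to extend pairwise time warping (Tang and Müller, 2008) to metric spaces. In their model, $n$ subjects follow one template at random speeds. Each trajectory is reconstructed from $m$ noisy observations and then aligned. Their guarantee for the aligned trajectories requires $m$ to grow faster than $n^2$, and their root-$n$ rate requires $m$ to grow faster than $n^5$.

Two obstacles separate this theory from typical longitudinal data. The first is sparsity. Without warping, two observations per subject suffice to estimate a mean and a covariance (Yao et al., 2005); see Chang and Hu (2026) for manifolds. With warping, sparse data are usually handled through a specified warping family or a prior (Gervini and Gasser, 2005; Matuk et al., 2022). The second obstacle is amplitude variation, which is confounded with phase variation (Marron et al., 2015). For fully observed real curves, Chakraborty and Panaretos (2021) proved identifiability for amplitude variation of rank one and gave counterexamples of rank two. Multivariate approaches such as Carroll and Müller (2023) also impose a common shape.

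We show that for object valued data both obstacles can be overcome together. Theorem 1 allows amplitude variation of any dimension, arbitrary continuous warps, and noise that depends on the state in an unknown way. It gives the exact numbers of observations per subject that determine the registered mean, covariance and law. Its main assumption is a completeness condition, which is generic by Proposition 1. Theorem 2 gives uniform rates for an explicit estimator based on two observations per subject, and Theorem 3 gives a matching lower bound for a severely ill-posed class.

The method reconstructs no trajectory. It rests on the fact that the weak form of differentiation in *latent* time can be computed from second moments in *calendar* time. Linear differential equations in latent time can therefore be solved from the data.

Several ingredients have precedents. Completeness identifies measurement error models from three measurements (Hu and Schennach, 2008). For additive noise, two dependent measurements can suffice (Gassiat et al., 2020). The invariance of line integrals under reparametrization underlies the theory of iterated integrals (Chen, 1958), and Chakraborty and Panaretos (2021) use the related invariance of total variation. Dynamics have been estimated from short follow-up by Dawson and Müller (2018), and generators have been estimated by Galerkin projection by Klus et al. (2020). Our error analysis adapts the energy and duality arguments of finite element theory (Lesaint and Raviart, 1974; Ciarlet, 1978). Deconvolution appears in errors-in-variables regression (Fan and Truong, 1993) and in models with random shifts of known law (Bigot and Gadat, 2010).

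Section 2 introduces the model, and Section 3 treats identification. Section 4 develops Fréchet regression on the latent time. Section 5 estimates covariances and warping functions. Proofs are in the Supplementary Material.

## 2 Time Warping with Amplitude Variation

### 2.1 Model and Samples

Let $(\mathcal M,d)$ be a compact metric space. A subject is described by an amplitude variable $\xi$, with values in any measurable space, and a random increasing homeomorphism $h$ of $[0,1]$ with inverse $g$. At calendar time $t$ the subject has reached latent time $g(t)$. A measurement taken at latent time $s$ has law $Q_{\xi,s}$, where $Q$ is an unknown Markov kernel into $\mathcal M$.

In the leading case, $\xi$ determines an $\mathcal M$-valued amplitude process $X$, and $Q_{\xi,s}$ is the law of $\mathcal P(X(s))$. Here $\mathcal P$ is a random perturbation map, which means that $\mathcal P(z)$ has the unique Fréchet mean $z$ for every $z$. Chen and Müller (2022) take $X$ to be a fixed template $\mu$.

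We observe $n$ independent copies of $(T_j,Z_j)_{j=1}^m$ and assume the following.

**(P1)** The times $T_j$ are i.i.d. and independent of $(\xi,h)$, with a density $p_T$ on $[0,1]$ bounded away from zero and infinity. Given $(\xi,h)$ and the times, the $Z_j$ are independent with laws $Q_{\xi,g(T_j)}$.

**(W1)** $E[h(s)\mid\xi]=s$ for all $s$.

Assumption (W1) holds if $h$ is independent of $\xi$ and has mean equal to the identity. In general it is a normalization, obtained by absorbing $E[h\mid\xi]$ into the amplitude.

With $\bar Q_s=EQ_{\xi,s}$, the registered mean trajectory is
$$\nu(s)=\operatorname*{argmin}_{z\in\mathcal M}L(z,s),\qquad L(z,s)=\int d^2(z',z)\,\bar Q_s(dz').\tag{1}$$
This is what local Fréchet regression would estimate if the latent times were known. It equals $\mu(s)$ when $X=\mu$. It equals $EX(s)$ when $\mathcal M$ is a convex subset of a Hilbert space.

Fix a Lipschitz feature map $\Phi$ from $\mathcal M$ into a separable real Hilbert space $\mathbb H$. We write $f\cdot f'$ for the inner product, extended bilinearly to the complexification $\mathbb H_{\mathbb C}$. We require that $f_\circ\cdot\Phi\equiv1$ for some $f_\circ\in\mathbb H$. Define
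$$\chi(s)=\int\Phi\,dQ_{\xi,s},\qquad y(t)=\chi(g(t)).$$

**(P2)** The paths of $\chi$ are Lipschitz with a nonrandom constant.

Two choices of $\Phi$ are of interest.

- *Linear features.* If $\mathcal M$ is a convex subset of a Hilbert space, take $\Phi(z)=(1,z)$. Then $\chi=(1,X)$ for every perturbation map.
- *Universal features.* For any $\mathcal M$, take $\Phi$ such that the functions $f\cdot\Phi$ are dense in $C(\mathcal M)$. By the Stone–Weierstrass theorem, suitably weighted monomials in the distances to a countable dense set will do. Then $\chi(s)$ determines $Q_{\xi,s}$, and hence $X(s)$.

In both cases $E\chi$ determines $\nu$, and the law of $\chi$ determines the law of $X$.

### 2.2 Completeness

Let $\mathcal S$ be the Hilbert space of complex processes $u(s)=u(\xi,s)$ that are absolutely continuous in $s$ and satisfy
$$\|u\|_1^2=E|u(0)|^2+E\int_0^1|u'(s)|^2ds<\infty .$$
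Put $u_f=f\cdot\chi$, and let $\mathcal V$ be the closure in $\mathcal S$ of $\{u_f:f\in\mathbb H_{\mathbb C}\}$.

**(C1)** $\mathcal V$ contains every nonrandom element of $\mathcal S$.

**(C2)** $\mathcal V=\mathcal S$.

Condition (C1) says that each smooth function of the latent time has an approximately unbiased estimator based on one measurement. These estimators are not assumed known. Condition (C2) extends this to functions of $(\xi,s)$.

Some restriction is unavoidable, since a warped process can always be viewed as an unwarped process with more amplitude variation. Condition (C1) does exclude a template that produces the same measurement law at two different latent times.

Let $\mathcal C=\{\int\Phi\,dP: P\text{ a probability measure on }\mathcal M\}$, which is compact and convex. For a compact metric space $\Xi$, let $\mathcal X$ be the set of maps $x:\Xi\times[0,1]\to\mathcal C$ for which $x$ and $\partial_sx$ are continuous. Under uniform convergence of $x$ and $\partial_sx$, it is a complete metric space.

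**Proposition 1.** *Suppose $\mathcal C$ is infinite-dimensional. There is a dense $G_\delta$ set of $x\in\mathcal X$ such that $\chi=x(\xi,\cdot)$ satisfies (P2) and (C2) for every distribution of $\xi$ on $\Xi$.*

For universal features, $\mathcal C$ is infinite-dimensional whenever $\mathcal M$ is infinite, and each $x\in\mathcal X$ corresponds to exactly one kernel $Q$. Thus (C2) is generic in every infinite compact metric space. The two spaces studied by Chen and Müller (2022) allow more specific statements.

*Example 1.* Let $\mathcal M$ be the space of distributions on a compact interval with the $L^2$-Wasserstein metric. Quantile functions identify it with an infinite-dimensional compact convex subset of $L^2$. With linear features, Proposition 1 shows that a generic amplitude process satisfies (C2) simultaneously for **all** perturbation maps.

*Example 2.* Let $\mathcal M\subset\mathbb R^p$ be compact and convex, for instance a space of correlation matrices. Let $\Phi(z)$ represent evaluation at $z$ in the Sobolev space $\mathbb H=H^\sigma(\mathbb R^p)$, with an integer $\sigma>p/2+1$. Let $Q_{\xi,s}$ be the law of $X(s)+\varepsilon$, where $\varepsilon$ has any fixed mean zero law that keeps the sum in $\mathcal M$.

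- (C2) holds if $\xi\in[0,1]^q$ and $(\xi,s)\mapsto X(s)$ is a smooth embedding. Such embeddings are generic when $p\ge2q+3$.
- (C1) holds for amplitude variation of any dimension if $X$ is uniformly Lipschitz and $\tau(X(s))=s$ for some unknown $\tau\in C^1(\mathbb R^p)$.

## 3 Identification from Two and Three Observations

Consider two models that satisfy (P1), (P2) and (W1) with the same $\Phi$. Their amplitude spaces, kernels and warping distributions may all differ. Call them *$m$-equivalent* if they induce the same law of $(T_j,Z_j)_{j=1}^m$.

**Theorem 1.**

*(a) Two 2-equivalent models satisfying (C1) have the same mean $E\chi(s)$ and the same law of $(h(s),h(s'))$, for all $s,s'$.*

*(b) Two 2-equivalent models satisfying (C2) also have the same second moments $E[\chi(s)\otimes\chi(s')]$, for all $s,s'$.*

*(c) Two 3-equivalent models satisfying (C2) have the same law of the process $\chi$.*

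In Example 1, two observations per subject therefore determine the mean and covariance of the registered quantile process, and hence its principal components. Three observations determine its distribution, even when $\xi$ is infinite-dimensional.

To describe the mechanism, let $\lambda\in1+\mathrm i\mathbb Z$ and define on $\mathcal S$ the bilinear form
$$a_\lambda(u,v)=E\Big[u(0)v(0)+\int_0^1(u'+\lambda u)\,v\,ds\Big].\tag{2}$$
Line integrals do not depend on the parametrization. Moreover, by (W1), a uniform calendar time corresponds to a uniform latent time. These two facts give
$$a_\lambda(u_f,u_{f'})=E\Big[(f\cdot y(0))(f'\cdot y(0))+\int_0^1(f'\cdot y)\,d(f\cdot y)+\lambda\int_0^1(f\cdot y)(f'\cdot y)\,dt\Big].\tag{3}$$
The right side depends only on $E[y(t)\otimes y(t')]$ near the diagonal, which two observations reveal.

For a bounded process $\phi(\xi,s)$, put
$$e_\lambda(s)=e^{-\lambda s},\qquad J_\lambda\phi(s)=\int_s^1e^{-\lambda(v-s)}\phi(v)\,dv .$$
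These processes solve the variational equations
$$a_\lambda(e_\lambda,v)=Ev(0),\qquad a_\lambda(u,J_\lambda\phi)=E\int_0^1u\phi\,ds,\qquad u,v\in\mathcal S.\tag{4}$$
Solving (4) within $\mathcal V$ yields the Laplace transforms, in latent time, of the registered mean and second moments.

The next result shows that Theorem 1 is sharp.

**Proposition 2.** *The following statements hold within the perturbation model, with universal features.*

*(i) There are 1-equivalent models satisfying (C2) with different mean trajectories.*

*(ii) There are 2-equivalent models satisfying (C2) with different laws of $X$.*

*(iii) If (C1) is dropped, then for every $m$ there are $m$-equivalent models with different mean trajectories, even without amplitude variation.*

Part (iii) uses a classical moment matching argument. Peng et al. (2026) prove a related impossibility result for sparsely sampled Wasserstein barycenters.

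## 4 Local Fréchet Regression on the Latent Time

### 4.1 Estimation

We now take $m=2$ and suppose that the design density $p_T$ is known. Let $\mathcal F$ consist of the functions
$$F_{z,z'}=\{d^2(\cdot,z)-d^2(\cdot,z')\}/d(z,z'),\qquad z\ne z'.$$
They are bounded by $2\operatorname{diam}\mathcal M$. Write $QF$ for the process $s\mapsto\int F\,dQ_{\xi,s}$.

**(W2)** For an integer $r\ge1$, the paths of $y$ have $r-1$ derivatives, and $y,\dots,y^{(r-1)}$ are Lipschitz with a nonrandom constant.

**(R1)** There are $c>0$ and $\beta_1>1$ with $L(z,s)-L(\nu(s),s)\ge c\,d(z,\nu(s))^{\beta_1}$ for all $z,s$.

**(R2)** For some $\beta>0$, the functions $s\mapsto\int F\,d\bar Q_s$, $F\in\mathcal F$, are bounded in the Hölder norm of order $\beta$.

Assumption (W2) holds with $r=1$ when $g$ is uniformly Lipschitz. Assumption (R1) is the usual growth condition, and holds with $\beta_1=2$ in Examples 1 and 2. In those examples, (R2) amounts to smoothness of $\nu$.

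The estimator is built in three steps.

*Step 1: solve the first equation in (4) empirically.* Let $P_0,\dots,P_{r-1}$ be the orthonormal polynomials for the weight $v^2(1-v)^2$ on $[0,1]$. Put
$$K(t,v)=v^2(1-v)^2\mathbf 1_{[0,1]}(v)\sum_{j<r}P_j(t)P_j(v),\qquad K_b(t,t')=\frac1bK\Big(t,\,t+\frac{t'-t}b\Big).$$
With $b=n^{-1/(2r+3)}$, define
$$\hat y_{ij}(t)=\frac{K_b(t,T_{ij})}{p_T(T_{ij})}\Phi(Z_{ij}),\qquad \hat\chi_0=\frac1n\sum_{i=1}^n\hat y_{i1}(0).$$
For a ridge parameter $\alpha>0$, set
$$\hat a_\lambda(f,f')=\alpha f\cdot f'+\frac1n\sum_{i=1}^n\Big[(f\cdot\hat y_{i1}(0))(f'\cdot\hat y_{i2}(0))+\int_0^1\big(f\cdot(\hat y_{i1}'+\lambda\hat y_{i1})\big)(f'\cdot\hat y_{i2})\,dt\Big].$$
Let $\hat f_\lambda$ solve
$$\hat a_\lambda(\hat f_\lambda,f)=\hat\chi_0\cdot f\quad\text{for all }f\in\mathbb H_{\mathbb C}.\tag{5}$$
This is a linear system in the span of the $\Phi(Z_{ij})$. If it is singular, set $\hat f_\lambda=0$.

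*Step 2: express local polynomial weights through the functions $e_\lambda$.* Let $\ell=\lceil\beta\rceil$, take an integer $N>\ell$, and put $M=\lfloor N/(\ell+1)\rfloor$. Consider the Jackson kernel
$$H(x)=M\Big\{\frac{\sin(Mx/2)}{M\sin(x/2)}\Big\}^{2\ell+2}.$$
Let $\Gamma(s)$ be the matrix with entries $\int_0^1H(v-s)\{M\sin(v-s)\}^{j+j'}dv$, for $0\le j,j'\le\ell$. Define
$$W_N(v,s)=e^{s-v}H(v-s)\sum_{j=0}^\ell\{\Gamma(s)^{-1}\}_{0j}\{M\sin(v-s)\}^j=\sum_{|k|\le N}c_k(s)\,e_{1+\mathrm ik}(v).\tag{6}$$
The second equality defines the coefficients $c_k(s)$.

*Step 3: form a weighted Fréchet mean.* Let $\mathcal M_n$ be a finite $\eta_n$-net of $\mathcal M$ with $\log|\mathcal M_n|\le1/b$. The size restriction can be dropped if $\mathcal M$ is a subset of a Hilbert space. The estimator is
$$\hat\nu(s)\in\operatorname*{argmin}_{z\in\mathcal M_n}\frac1n\sum_{i=1}^n\hat w_i(s)\,d^2(Z_{i2},z),\qquad \hat w_i(s)=\operatorname{Re}\sum_{|k|\le N}c_k(s)\frac{\hat f_{1+\mathrm ik}\cdot\hat y_{i1}(T_{i2})}{p_T(T_{i2})}.\tag{7}$$
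Thus one observation of a subject supplies the weight, and a nearby second observation supplies the response.

### 4.2 Uniform Rates of Convergence

The degree of ill-posedness is measured by
$$\kappa(u)=\sqrt\alpha+\inf_{f\in\mathbb H_{\mathbb C}}\big\{\|u_f-u\|_1+\sqrt\alpha\,\|f\|\big\}.$$
This tends to zero with $\alpha$ exactly when $u\in\mathcal V$. Put
$$A_N=\max_{|k|\le N}\kappa(e_{1+\mathrm ik}),\qquad B_N=\max_{|k|\le N}\sup_{F\in\mathcal F}\kappa(J_{1+\mathrm ik}QF).$$
Taking $f=0$ shows that $B_N\le CN$ whenever $\alpha\le1$.

**Theorem 2.** *Assume (P1)–(P2), (W1)–(W2) and (R1)–(R2), and let $\alpha=Nb^r\log n$. With probability tending to one,*
$$\sup_{s\in[0,1]}d(\hat\nu(s),\nu(s))\le C\big(N^{-\beta}+N^3A_NB_N\big)^{1/(\beta_1-1)}+C\eta_n^{1/\beta_1}.\tag{8}$$
*For given $\mathcal M$ and $\Phi$, this holds uniformly over models that share the constants in the assumptions.*

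To obtain explicit rates in severely ill-posed models, we use a quantitative version of (C1).

**(C3)** There are $C_0$ and $\gamma\in(0,1)$ such that, for each $k\in\mathbb Z$, $e_{1+\mathrm ik}=u_f$ for some $f$ with $\|f\|\le C_0\exp(C_0|k|^\gamma)$.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

*(a) If (C1) holds, $\eta_n\to0$, and $N\to\infty$ sufficiently slowly, then $\sup_sd(\hat\nu(s),\nu(s))=o_P(1)$.*

*(b) Suppose (C3) holds and $\eta_n$ is bounded by a negative power of $n$. For $N=\lfloor c(\log n)^{1/\gamma}\rfloor$ with $c>0$ small,*
$$\sup_sd(\hat\nu(s),\nu(s))=O_P\big((\log n)^{-\beta/\{\gamma(\beta_1-1)\}}\big).$$

*(c) In Example 2, suppose that $(\xi,s)\mapsto X(s)$ is a smooth embedding, that each derivative of $g$ has a nonrandom bound, and that $|Ee^{\mathrm i\omega\cdot\varepsilon}|\ge c(1+|\omega|)^{-a}$ for some $c>0$ and integer $a\ge0$. For every $\epsilon>0$, one can choose $r,\sigma,\beta,N$ and $\eta_n$ so that*
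$$\sup_sd(\hat\nu(s),\nu(s))=O_P(n^{-1/2+\epsilon}).$$

The condition on $\eta_n$ in (b) can be met in both examples, and in any space whose metric entropy is polynomial. Part (c) assumes more about smoothness and noise than Chen and Müller (2022) do. In return, it allows amplitude variation and nonparametric warps, and uses two observations per subject.

**Theorem 3.** *Let $\beta\ge1$ and $\gamma\in(0,1)$. There is a rectangle $\mathcal M\subset\mathbb R^2$, with Sobolev features, for which the following holds. Let $\mathfrak M$ be the class of models with uniform design that satisfy (C3) and the assumptions of Theorem 2, with $r=1$, $\beta_1=2$ and suitable fixed constants. For every fixed $m$ there is $c_m>0$ such that*
$$\liminf_{n\to\infty}\inf_{\tilde\nu}\sup_{\mathfrak M}P\Big\{\sup_sd(\tilde\nu(s),\nu(s))\ge c_m(\log n)^{-\beta/\gamma}\Big\}\ge\frac12 ,$$
*where the infimum is over all estimators using $m$ observations per subject. The bound persists when amplitude variation is absent and the laws of $h$ and $\mathcal P$ are known.*

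Hence (7) is rate optimal over $\mathfrak M$. For this class, unknown amplitude, warping and noise distributions cost nothing in the rate, and no fixed number of observations improves on two. We do not determine the exact polynomial exponents for mildly ill-posed models of finite smoothness.

## 5 Estimation of Covariances and Warping Functions

The second equation in (4) gives an estimator for the moments in Theorem 1(b). For a bounded function $F$ on $\mathcal M$, let
$$\hat D_F=\frac1n\sum_{i=1}^n\hat y_{i1}(T_{i2})\frac{F(Z_{i2})}{p_T(T_{i2})}.$$
Let $\hat v_{\lambda,F}$ solve $\hat a_\lambda(f,\hat v_{\lambda,F})=\hat D_F\cdot f$ for all $f$, with the same convention as in (5). Put $\hat v_F(s)=\operatorname{Re}\sum_{|k|\le N}c_k(s)\hat v_{1+\mathrm ik,F}$ and
$$\hat\Sigma_{F,F'}(s,s')=\frac1n\sum_{i=1}^n\big(\hat v_F(s)\cdot\hat y_{i1}(0)\big)\big(\hat v_{F'}(s')\cdot\hat y_{i2}(0)\big).$$

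An individual warp cannot be recovered from two observations. However, a further independent subject with warp $h_0$ and $m_0$ observations can be aligned against the sparse sample. With $b_0=m_0^{-1/3}$, let
$$\hat y_0(t)=\frac1{m_0}\sum_{j=1}^{m_0}\frac{K_{b_0}(t,T_{0j})}{p_T(T_{0j})}\Phi(Z_{0j}),\qquad \hat h_0(s)=\operatorname{Leb}\{t\in[0,1]:\hat f_1\cdot\hat y_0(t)\ge e^{-s}\}.$$
Here $\hat f_1$ is the solution of (5) for $\lambda=1$, which is real.

**Corollary 2.** *Assume (P1)–(P2) and (W1)–(W2).*

*(a) Suppose (C2) holds, $\alpha=Nb^r\log n$, and $F=f\cdot\Phi$, $F'=f'\cdot\Phi$ with $f,f'\in\mathbb H$. If $N\to\infty$ sufficiently slowly, then*
$$\sup_{s,s'}\big|\hat\Sigma_{F,F'}(s,s')-E[u_f(s)u_{f'}(s')]\big|=o_P(1).$$

*(b) Suppose (C1) holds and $\alpha=b^r\log n+m_0^{-2/3}$. Then $\sup_s|\hat h_0(s)-h_0(s)|=o_P(1)$ as $\min(n,m_0)\to\infty$.*

Part (b) requires no relation between $n$ and $m_0$.

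## References

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* **38** 2422–2464.

Carroll, C. and Müller, H.-G. (2023). Latent deformation models for multivariate functional data and time-warping separability. *Biometrics* **79** 3345–3358.

Chakraborty, A. and Panaretos, V. M. (2021). Functional registration and local variations: Identifiability, rank, and tuning. *Bernoulli* **27** 1103–1130.

Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: Estimation and minimax rates. arXiv:2612.00697.

Chen, K.-T. (1958). Integration of paths: A faithful representation of paths by noncommutative formal power series. *Trans. Amer. Math. Soc.* **89** 395–407.

Chen, Y. and Müller, H.-G. (2022). Uniform convergence of local Fréchet regression, with applications to locating extrema and time warping for metric space valued trajectories. *Ann. Statist.* **50** 1573–1592.

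Ciarlet, P. G. (1978). *The Finite Element Method for Elliptic Problems.* North-Holland.

Dawson, M. and Müller, H.-G. (2018). Dynamic modeling of conditional quantile trajectories, with application to longitudinal snippet data. *J. Amer. Statist. Assoc.* **113** 1612–1624.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21** 1900–1925.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* **21**.

Gervini, D. and Gasser, T. (2005). Nonparametric maximum likelihood estimation of the structural mean of a sample of curves. *Biometrika* **92** 801–820.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* **76** 195–216.

Klus, S., Nüske, F., Peitz, S., Niemann, J.-H., Clementi, C. and Schütte, C. (2020). Data-driven approximation of the Koopman generator: Model reduction, system identification, and control. *Physica D* **406** 132416.

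Komatsu, H. (1979). The implicit function theorem for ultradifferentiable mappings. *Proc. Japan Acad. Ser. A* **55** 69–72.

Lesaint, P. and Raviart, P.-A. (1974). On a finite element method for solving the neutron transport equation. In *Mathematical Aspects of Finite Elements in Partial Differential Equations* 89–123. Academic Press.

Marron, J. S., Ramsay, J. O., Sangalli, L. M. and Srivastava, A. (2015). Functional data analysis of amplitude and phase variation. *Statist. Sci.* **30** 468–484.

Matuk, J., Bharath, K., Chkrebtii, O. and Kurtek, S. (2022). Bayesian framework for simultaneous registration and estimation of noisy, sparse, and fragmented functional data. *J. Amer. Statist. Assoc.* **117** 1964–1980.

Peng, J., Stijven, F., Wang, L. and Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* **47** 691–719.

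Rodino, L. (1993). *Linear Partial Differential Operators in Gevrey Spaces.* World Scientific.

Tang, R. and Müller, H.-G. (2008). Pairwise curve synchronization for functional data. *Biometrika* **95** 875–889.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100** 577–590.

## Supplementary Material: Theoretical Details

The letters $c$ and $C$ denote positive constants that may change from line to line.

### S.1 Proofs of Results in Section 2

*Proof of Proposition 1.* Let $\mathcal E$ be the separable Banach space of real functions $u$ on $\Xi\times[0,1]$ for which $u$ and $\partial_su$ are continuous. The map $u\mapsto(u(0),u')$ identifies $\mathcal S$ with a product of two $L^2$ spaces. Hence $\mathcal E+\mathrm i\mathcal E$ is dense in $\mathcal S$ for every law of $\xi$.

For $u\in\mathcal E$ and $j\ge1$, the set
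$$O_{u,j}=\{x\in\mathcal X:\|f\cdot x-u\|_{\mathcal E}<1/j\text{ for some }f\in\mathbb H\}$$
is open. We show that it is dense. Baire's theorem, with $u$ ranging over a countable dense set, then proves the result.

Take $x\in\mathcal X$. A partition of unity in $\xi$, followed by Bernstein approximation in $s$, approximates $x$ in $\mathcal X$ by a map $x_0$ with values in the convex hull of finitely many points of $\mathcal C$. Choose $z\in\mathcal C$ outside their linear span. Choose $f$ orthogonal to that span with $f\cdot z=1$.

Let $v=u+\sup|u|\ge0$. For small $\delta>0$, the map $x_\delta=(1-\delta v)x_0+\delta vz$ belongs to $\mathcal X$, and it tends to $x_0$ as $\delta\to0$. Since $(f/\delta-\sup|u|\,f_\circ)\cdot x_\delta=u$, we have $x_\delta\in O_{u,j}$. ∎

*Verification of Example 2.* The map $\psi\mapsto E\psi(\cdot+\varepsilon)$ preserves the top-degree part of a polynomial, so it is a bijection on polynomials. On $\mathcal M$, every polynomial agrees with an element of $H^\sigma(\mathbb R^p)$. Thus $\psi\circ X\in\mathcal V$ for every polynomial $\psi$, and by $C^1$ approximation for every $\psi\in C^1(\mathbb R^p)$.

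Taking $\psi$ to be a polynomial in $\tau$ gives (C1). In the case of an embedding, every polynomial in $(\xi,s)$ has the form $\psi\circ X$ with $\psi$ smooth. These polynomials are dense in $\mathcal S$, which gives (C2). ∎

### S.2 Proofs of Results in Section 3

Define the energy norm
$$\|u\|_*^2=E\Big[\int_0^1|u|^2ds+\tfrac12|u(0)|^2+\tfrac12|u(1)|^2\Big].$$

**Lemma S.1.** *Identities (3) and (4) hold. For $u,v\in\mathcal S$, we have $\|u\|_*\le2\|u\|_1$ and*
$$\operatorname{Re}a_\lambda(u,\bar u)=\|u\|_*^2,\qquad|a_\lambda(u,v)|\le C|\lambda|\min\{\|u\|_1\|v\|_*,\ \|u\|_*\|v\|_1\}.\tag{S.1}$$
*For every integrable $\psi$,*
$$E\int_0^1\psi(\xi,g(t))\,dt=E\int_0^1\psi(\xi,s)\,ds.\tag{S.2}$$

*Proof.* We have $E\sup_s|u(s)|^2\le2\|u\|_1^2$, which gives the comparison of norms. The equality in (S.1) follows from $\operatorname{Re}\lambda=1$ and $2\operatorname{Re}\int u'\bar u=|u(1)|^2-|u(0)|^2$.

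Integration by parts gives
$$a_\lambda(u,v)=E\Big[u(1)v(1)+\int_0^1u\,(-v'+\lambda v)\,ds\Big].$$
Applying the Cauchy–Schwarz inequality to this expression and to (2) gives the bound in (S.1). The same two expressions give (4), because $e_\lambda'+\lambda e_\lambda=0$, while $v=J_\lambda\phi$ satisfies $v(1)=0$ and $-v'+\lambda v=\phi$.

If $T$ is uniform and independent of $(\xi,h)$, then $P(g(T)\le s\mid\xi)=E[h(s)\mid\xi]=s$. This proves (S.2).

Finally, a Riemann–Stieltjes sum for $\int(f'\cdot y)\,d(f\cdot y)$ over a partition $(t_k)$ equals the sum for $\int u_{f'}\,du_f$ over $(g(t_k))$. Since $g$ is uniformly continuous, the two integrals agree. Together with (S.2) and $g(0)=0$, this proves (3). ∎

*Proof of Theorem 1.* Tildes refer to the second model. The function $E[y(t)\otimes y(t')]$ is the continuous regression function of $\Phi(Z_1)\otimes\Phi(Z_2)$ on $(T_1,T_2)$, so it is common to both models. By (P2), the Riemann–Stieltjes sums above are uniformly bounded. Dominated convergence and Lemma S.1 therefore show that the following quantities are common to both models:
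$$a_\lambda(u_f,u_{f'}),\qquad E\int_0^1u_fu_{f'}\,ds,\qquad E[u_f(0)u_{f'}(0)],\qquad Eu_f(0),\qquad\|u_f\|_*.\tag{S.3}$$

(a) By (C1), choose $f_j$ and $\tilde f_j$ with $u_{f_j}\to e_\lambda$ in $\mathcal S$ and $\tilde u_{\tilde f_j}\to e_\lambda$ in $\tilde{\mathcal S}$. Put $\Delta_j=f_j-\tilde f_j$. By (4), (S.1) and (S.3),
$$\|u_{\Delta_j}\|_*^2=\operatorname{Re}\big\{a_\lambda(u_{f_j}-e_\lambda,u_{\bar\Delta_j})-\tilde a_\lambda(\tilde u_{\tilde f_j}-e_\lambda,\tilde u_{\bar\Delta_j})\big\}\le o(1)\,\|u_{\Delta_j}\|_* .$$
Hence $\|\tilde u_{\Delta_j}\|_*=\|u_{\Delta_j}\|_*\to0$. The *same* sequence $f_j$ therefore approximates $e_\lambda$ in the energy norm in both models.

Passing to the limit in $E\int u_{f_j}u_f\,ds$ shows that $\int e_\lambda(s)\,f\cdot E\chi(s)\,ds$ is common to both. The $e_\lambda$ span a dense subspace of $C[0,1]$, so the means agree.

Let $f'_j$ be the corresponding sequence for $\lambda'$. By (S.2) and the Cauchy–Schwarz inequality, in each model
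$$E[(f_j\cdot y(t))(f'_j\cdot y(t'))]\to E\,e^{-\lambda g(t)-\lambda'g(t')}\quad\text{in }L^1(dt\,dt').$$
The limits are continuous, so they agree for all $t,t'$. They determine the law of $(g(t),g(t'))$. Since $\{g(t)\le s\}=\{h(s)\ge t\}$, the bivariate laws of $h$ agree as well.

(b) Fix $f$ and $\lambda$. By (C2), choose $v_j$ and $\tilde v_j$ with $u_{v_j}\to J_\lambda u_f$ in $\mathcal S$ and $\tilde u_{\tilde v_j}\to J_\lambda\tilde u_f$ in $\tilde{\mathcal S}$. For $\Delta_j=v_j-\tilde v_j$, the second identity in (4) gives
$$\|u_{\Delta_j}\|_*^2=\operatorname{Re}\big\{a_\lambda(u_{\bar\Delta_j},u_{v_j}-J_\lambda u_f)-\tilde a_\lambda(\tilde u_{\bar\Delta_j},\tilde u_{\tilde v_j}-J_\lambda\tilde u_f)\big\}\le o(1)\,\|u_{\Delta_j}\|_* .$$
The energy norm controls the value at zero. Thus $u_{v_j}(0)\to\int e_\lambda u_f\,ds$ and $\tilde u_{v_j}(0)\to\int e_\lambda\tilde u_f\,ds$ in mean square.

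Let $v'_j$ correspond to $(f',\lambda')$. Passing to the limit in $E[u_{v_j}(0)u_{v'_j}(0)]$ shows that
$$\iint e_\lambda(s)e_{\lambda'}(s')\,E[u_f(s)u_{f'}(s')]\,ds\,ds'$$
is common to both models. Density and continuity prove (b).

(c) We work with real $f$. Applying (C2) to processes that are constant in $s$ shows that $\mathcal G=\{u_f(0):f\in\mathbb H\}$ is dense in $L^2(\xi)$. The same holds in the second model. By (b), the map $u_f(s)\mapsto\tilde u_f(s)$ therefore extends to a unitary operator $U:L^2(\xi)\to L^2(\tilde\xi)$, and $U1=1$.

By 3-equivalence and continuity, $E[y(0)^{\otimes3}]$ is common to both models. For $\phi,\psi,\zeta\in\mathcal G$ this gives
$$\langle U(\phi\psi),U\zeta\rangle=E[\phi\psi\zeta]=\langle U\phi\,U\psi,U\zeta\rangle .$$
Hence $U(\phi\psi)=U\phi\,U\psi$ for $\phi,\psi\in\mathcal G$.

For $\phi\in\mathcal G$, both $\phi$ and $U\phi$ are bounded, so this identity extends by continuity to all $\psi\in L^2(\xi)$. Now fix $\psi=u_f(s)$ with arbitrary $s$. Both $\psi$ and $U\psi$ are bounded, so the identity extends to all $\phi\in L^2(\xi)$. Induction gives
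$$U\prod_{j=1}^ku_{f_j}(s_j)=\prod_{j=1}^k\tilde u_{f_j}(s_j).$$
Taking inner products with $1$ shows that all mixed moments agree. The variables are bounded, so all finite-dimensional distributions agree. These determine the law of the continuous process $\chi$. ∎

*Proof of Proposition 2.* In each case let $\Phi$ consist of suitably weighted monomials in the coordinates.

(i) Let $\mathcal M=[0,1]$. In the first model, $\mu(s)=s$ and there is no noise. Let $h$ be the identity with probability $2/3$, and $h(s)=s\pm s(1-s)/2$ with probability $1/6$ each.

The second model has no warping. Its template is $\tilde\mu=Eg$, and its perturbation is $z\mapsto g(\tilde\mu^{-1}(z))$, with a new copy of $g$ for each measurement. In both models, $Z$ given $T=t$ has the law of $g(t)$. The templates differ, since $\tilde\mu'(0)=10/9$.

The first model satisfies (C2) because polynomials are dense in $H^1[0,1]$. Since $h'\ge1/2$, we have $\|\psi\circ g\|_1\le\sqrt2\|\psi\|_1$. The operator $\psi\mapsto E\,\psi\circ g$ therefore equals $\frac23I+\frac13R$ with $\|R\|\le\sqrt2$, and is invertible on $H^1[0,1]$. It maps polynomials to a dense set, so the second model also satisfies (C2).

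(ii) Let $\mathcal M=[0,1]\times[-1,1]$ and $X(s)=(s,\xi)$, with no warping. The perturbation replaces the second coordinate by a random sign with the same mean. The law of two observations then depends only on $E\xi$ and $E\xi^2$.

These moments agree for the laws $\frac12\delta_{-1/2}+\frac12\delta_{1/2}$ and $\frac45\delta_{-1/4}+\frac15\delta_1$. In both models $\xi$ takes two values, and $\mathcal V$ contains $\psi_0(s)+\xi\psi_1(s)$ for all polynomials $\psi_0,\psi_1$. Hence (C2) holds.

(iii) Let $\mathcal M=[0,1]$ and let $\mathcal P(z)$ be Bernoulli with mean $z$. Let $Y(t)=t+\theta t(1-t)$, with $\theta$ random in $[-\frac12,\frac12]$. Put $\mu=(EY^{-1})^{-1}$ and $h=Y^{-1}\circ\mu$, where inverses are functional inverses. Then $Y=\mu\circ h^{-1}$, and (W1) and (P2) hold.

The law of $m$ observations depends only on the first $m$ moments of $\theta$. However, $(\mu^{-1})'(0)=E[1/(1+\theta)]$. The functions $1,\theta,\dots,\theta^m,1/(1+\theta)$ are linearly independent, so some signed measure annihilates all of them except the last. Its normalized positive and negative parts give the two models. ∎

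### S.3 Proofs of Results in Section 4

We first bound the smoothing bias, then the sampling error, and then the effect of solving (5).

**Lemma S.2.** *The weights (6) are well defined and $|c_k(s)|\le C$. If $0<\beta'\le\beta$ and $\phi$ has Hölder norm of order $\beta'$ at most one, then*
$$\sup_s\Big|\int_0^1W_N(v,s)\phi(v)\,dv-\phi(s)\Big|\le CN^{-\beta'}.$$

*Proof.* The function $H$ is a nonnegative trigonometric polynomial of degree $(\ell+1)(M-1)$. It satisfies $H(x)\ge cM$ for $|x|\le1/(2M)$, and $H(x)\le CM(1+M|x|)^{-2\ell-2}$ for $|x|\le\pi$.

One of the two intervals of length $1/(2M)$ adjacent to $s$ lies in $[0,1]$. On it, substitute $x=M\sin(v-s)$. The quadratic form of $\Gamma(s)$ at the coefficients of a polynomial $P$ is then at least $c\int_IP^2$, where $I=[0,0.4]$ or $I=[-0.4,0]$. Thus $\|\Gamma(s)^{-1}\|\le C$.

It follows that $w(v)=e^{v-s}W_N(v,s)$ is a trigonometric polynomial of degree at most $N$, with
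$$|w(v)|\le CM(1+M|v-s|)^{-\ell-2}\qquad\text{for }|v-s|\le\pi .$$
This bounds its Fourier coefficients, and hence the $c_k(s)$.

By construction, $\int_0^1w(v)\sin^j(v-s)\,dv=\mathbf 1\{j=0\}$ for $j\le\ell$. Expand $e^{s-v}\phi(v)$ in the variable $\sin(v-s)$, which is a smooth coordinate on $|v-s|\le1$. The Taylor remainder is at most $C|v-s|^{\beta'}$, and its integral against $|w|$ is at most $CM^{-\beta'}$. ∎

Let $\mathcal F_n=\{F_{z,z'}:z,z'\in\mathcal M_n,\ z\ne z'\}$ and $D_F=E\int_0^1\chi(s)\,QF(s)\,ds$.

**Lemma S.3.** *Let $N\ge1$ and $\alpha\ge Nb^r\log n$. With probability tending to one,*
$$\|\hat\chi_0-E\chi(0)\|\le\alpha,\qquad\max_{F\in\mathcal F_n}\|\hat D_F-D_F\|\le\alpha,\qquad\Big\|\frac1n\sum_i\hat y_{i1}(0)\otimes\hat y_{i2}(0)-E[\chi(0)^{\otimes2}]\Big\|\le\alpha,$$
*and, for all $f,f'$ and all $\lambda=1+\mathrm ik$ with $|k|\le N$,*
$$|\hat a_\lambda(f,f')-\alpha f\cdot f'-a_\lambda(u_f,u_{f'})|\le\tfrac\alpha2\|f\|\|f'\|.\tag{S.4}$$
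*Finitely many fixed bounded functions may be added to $\mathcal F_n$.*

*Proof.* Tensors carry the Hilbert–Schmidt norm. Given $(\xi_i,h_i)$, the processes $\hat y_{i1}$ and $\hat y_{i2}$ are independent, with common mean
$$y_b(t)=\int_0^1K(t,v)\,y\big(t+b(v-t)\big)\,dv .$$
The kernel $K(t,\cdot)$ reproduces the value at $t$ of polynomials of degree less than $r$. By (W2), $\sup_t\|y_b(t)-y(t)\|\le Cb^r$, and $y_b$ is Lipschitz with constant $C$. Integrating by parts in the last term of
$$\int dy_b\otimes y_b-\int dy\otimes y=\int dy_b\otimes(y_b-y)+\int d(y_b-y)\otimes y$$
shows that this difference is $O(b^r)$. By (3) and (S.2), $\hat\chi_0$, $\hat D_F$ and the three tensor averages in $\hat a_\lambda$ therefore all have bias $O(b^r)$.

We have $|K_b|\le C/b$ and $|\partial_tK_b|\le C/b^2$, and both vanish for $|t-t'|>b$. Each of the tensors
$$\hat y_{i1}(0)\otimes\hat y_{i2}(0),\qquad\int\hat y_{i1}'\otimes\hat y_{i2}\,dt,\qquad\int\hat y_{i1}\otimes\hat y_{i2}\,dt$$
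thus has norm at most $Cb^{-2}\mathbf 1\{|T_{i1}-T_{i2}|\le2b\}$. Their averages have variance at most $C/(nb^3)=Cb^{2r}$. The same bound holds for $\hat\chi_0$, whose summands have norm at most $C/b$. Chebyshev's inequality gives every claim except the one for $\hat D_F$.

The summands of $\hat D_F$ also have norm at most $C/b$. The bounded differences inequality yields
$$P\{\|\hat D_F-E\hat D_F\|>C(1+x)/(b\sqrt n)\}\le e^{-x^2}.$$
Take $x^2=3/b$ and use $|\mathcal F_n|\le e^{2/b}$. The maximal deviation is then $O(b^r)$ with probability at least $1-e^{-1/b}$.

If $\mathcal M$ lies in a Hilbert space, each $F\in\mathcal F$ is affine with uniformly bounded coefficients. The supremum over $\mathcal F$ is then controlled by the centered average of $\hat y_{i1}(T_{i2})\otimes(1,Z_{i2})/p_T(T_{i2})$, to which Chebyshev's inequality applies. ∎

**Lemma S.4.** *On the event of Lemma S.3, let $\lambda=1+\mathrm ik$ with $|k|\le N$, let $F\in\mathcal F_n$, and put $w=J_\lambda QF$. The equations for $\hat f_\lambda$ and $\hat v_{\lambda,F}$ have unique solutions, and*
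$$\|u_{\hat f_\lambda}-e_\lambda\|_*+\sqrt\alpha\|\hat f_\lambda\|\le C|\lambda|\kappa(e_\lambda),\qquad\|u_{\hat v_{\lambda,F}}-w\|_*+\sqrt\alpha\|\hat v_{\lambda,F}\|\le C|\lambda|\kappa(w),\tag{S.5}$$
$$\Big|\hat D_F\cdot\hat f_\lambda-\int_0^1e_\lambda(s)\,E[QF(s)]\,ds\Big|\le C|\lambda|^2\kappa(e_\lambda)\kappa(w).\tag{S.6}$$
*The norms are computed with the estimated vectors held fixed.*

*Proof.* Put $\|f\|_\alpha^2=\|u_f\|_*^2+\frac\alpha2\|f\|^2$. By (S.1) and (S.4), $\operatorname{Re}\hat a_\lambda(f,\bar f)\ge\|f\|_\alpha^2$. The Lax–Milgram theorem gives existence and uniqueness.

Take arbitrary $f^*,v^*\in\mathbb H_{\mathbb C}$ and set
$$\kappa_1=\sqrt\alpha+\|u_{f^*}-e_\lambda\|_1+\sqrt\alpha\|f^*\|,\qquad\kappa_2=\sqrt\alpha+\|u_{v^*}-w\|_1+\sqrt\alpha\|v^*\|.$$
By (4), $E\chi(0)\cdot f=a_\lambda(e_\lambda,u_f)$ and $D_F\cdot f=a_\lambda(u_f,w)$. Lemma S.3 and the two bounds in (S.1) then give, for every $f$,
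$$|\hat\chi_0\cdot f-\hat a_\lambda(f^*,f)|\le C|\lambda|\kappa_1\|f\|_\alpha,\qquad|\hat D_F\cdot f-\hat a_\lambda(f,v^*)|\le C|\lambda|\kappa_2\|f\|_\alpha.\tag{S.7}$$

Let $\Delta=\hat f_\lambda-f^*$. By (5), the left side of the first inequality is $|\hat a_\lambda(\Delta,f)|$. Taking $f=\bar\Delta$ gives $\|\Delta\|_\alpha\le C|\lambda|\kappa_1$. In the same way, the second inequality gives $\|\hat v_{\lambda,F}-v^*\|_\alpha\le C|\lambda|\kappa_2$. The triangle inequality and the infimum over $f^*,v^*$ prove (S.5).

Using (5) again,
$$\hat D_F\cdot\hat f_\lambda=\big\{\hat D_F\cdot f^*+\hat\chi_0\cdot v^*-\hat a_\lambda(f^*,v^*)\big\}+\big\{\hat D_F\cdot\Delta-\hat a_\lambda(\Delta,v^*)\big\}.$$
By (S.7), the second brace is $O(|\lambda|^2\kappa_1\kappa_2)$. By Lemma S.3, the first brace is within $C\alpha(1+\|f^*\|)(1+\|v^*\|)\le C\kappa_1\kappa_2$ of
$$a_\lambda(u_{f^*},w)+a_\lambda(e_\lambda,u_{v^*})-a_\lambda(u_{f^*},u_{v^*})=a_\lambda(e_\lambda,w)-a_\lambda(e_\lambda-u_{f^*},w-u_{v^*}).$$
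The last term is $O(|\lambda|\kappa_1\kappa_2)$ by (S.1), and $a_\lambda(e_\lambda,w)$ is the integral in (S.6). Taking infima completes the proof. ∎

*Proof of Theorem 2.* Work on the event of Lemma S.3. Multiply (S.6) by $c_k(s)$, sum over $k$, and take real parts. With Lemma S.2 and (R2), this gives
$$\sup_s\max_{F\in\mathcal F_n}\Big|\frac1n\sum_i\hat w_i(s)F(Z_{i2})-\int F\,d\bar Q_s\Big|\le\delta:=C(N^{-\beta}+N^3A_NB_N).$$
Since $\mathcal M$ is bounded, we may assume $\delta\le1$.

Choose $z_s\in\mathcal M_n$ within $\eta_n$ of $\nu(s)$. If $\hat\nu(s)\ne z_s$, the weighted average of $F_{\hat\nu(s),z_s}$ is nonpositive by (7). In either case,
$$L(\hat\nu(s),s)-L(z_s,s)\le\delta\,d(\hat\nu(s),z_s).$$
By (R1), the distance $\rho=d(\hat\nu(s),\nu(s))$ satisfies
$$c\rho^{\beta_1}\le\delta(\rho+\eta_n)+2\eta_n\operatorname{diam}\mathcal M .$$
This implies (8). All constants and probability bounds depend only on the quantities stated in the theorem. ∎

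*Proof of Corollary 1.* (a) For fixed $N$ we have $\alpha\to0$, so $A_N\to0$ by (C1). A diagonal argument gives $N^4A_N\to0$ when $N$ grows slowly enough. Now use $B_N\le CN$ in (8).

(b) By (C3), $A_N\le C\sqrt\alpha\exp(C_0N^\gamma)$. For small $c$, the quantity $N^4A_N$ is therefore bounded by a negative power of $n$. The term $N^{-\beta}$ dominates in (8).

(c) Choose $r$ with $r/(2r+3)>1/2-\epsilon/2$, and an integer $\sigma>p/2+r$. Then $\Phi$ has $r$ bounded derivatives, so (W2) holds. Assumption (R1) holds with $\beta_1=2$. Since each $F\in\mathcal F$ is affine, $QF=F\circ X$, and (R2) holds for every $\beta$.

A smooth function $u$ on $[0,1]^{q+1}$ can be extended through a tubular neighborhood of the embedded cube and cut off. This gives $u=\psi\circ X$ with $\|\psi\|_{H^{\sigma+a}}\le C\|u\|_{C^{\sigma+a}}$. Dividing the Fourier transform of $\psi$ by the characteristic function of $\varepsilon$ gives $f$ with $u_f=u$ and $\|f\|\le C\|u\|_{C^{\sigma+a}}$.

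Both $e_\lambda$ and $J_\lambda QF$ have $C^{\sigma+a}$ norm at most $C|\lambda|^{\sigma+a}$. Hence $A_N,B_N\le C\sqrt\alpha N^{\sigma+a}$. With $\eta_n=1/n$, the bound (8) becomes
$$C\big(N^{-\beta}+N^{4+2\sigma+2a}\,n^{-r/(2r+3)}\log n+n^{-1/2}\big).$$
Take $N=\lceil n^\vartheta\rceil$ with $0<\vartheta(4+2\sigma+2a)<\epsilon/2$, and then $\beta>1/(2\vartheta)$. ∎

*Proof of Theorem 3.* Call a smooth function *Gevrey* if, on each compact set, its derivatives of order $j$ are bounded by $C^{j+1}(j!)^{1/\gamma}$. We use the following standard facts (Komatsu, 1979; Rodino, 1993, Chapter 1).

- The Gevrey class contains cutoff functions.
- It is closed under products, compositions and nondegenerate implicit functions.
- A compactly supported density or smooth function is Gevrey if and only if its Fourier transform is bounded by $Ce^{-c|\omega|^\gamma}$. The constants in this bound depend only on the support and the derivative bounds.

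*The noise.* Let $\zeta_j$ be i.i.d. with density proportional to $e^{-x}$ on $[0,1]$. Put
$$\varepsilon=\sum_{j\ge1}j^{-1/\gamma}(\zeta_j-E\zeta_j),\qquad R=\sum_{j\ge1}j^{-1/\gamma},$$
so that $|\varepsilon|\le R$. For $\operatorname{Re}z\ge0$,
$$Ee^{-z\zeta_1}=\frac{1-e^{-1-z}}{(1-e^{-1})(1+z)},\qquad\frac1{1+|z|}\le|Ee^{-z\zeta_1}|\le\min\Big\{1,\frac3{|z|}\Big\}.$$
For real $\omega$, at least $(|\omega|/6)^\gamma-1$ factors of $Ee^{\mathrm i\omega\varepsilon}$ have modulus at most $1/2$. Thus $\varepsilon$ has a Gevrey density $\varrho$. For $\operatorname{Re}\lambda=1$,
$$|Ee^{-\lambda\varepsilon}|\ge\exp\Big\{-\int_0^\infty\log(1+|\lambda|x^{-1/\gamma})\,dx\Big\}=e^{-C|\lambda|^\gamma}.\tag{S.8}$$

Let $\mathcal M=[-R,1+R]\times[-1,1]$. For $x\in[0,1]$, let $\mathcal P(x,v)=(x+\varepsilon,V)$, where $V$ is an independent random sign with mean $v$. Elsewhere let $\mathcal P$ be the identity.

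*The two models.* Take Gevrey functions $\varphi$ and $\rho$ with values in $[0,1]$. Let $\varphi$ be supported in $(0,1)$ and equal to one on $[0.4,0.6]$. Let $\rho$ be supported in $[0.4,0.6]$, with $\rho(1/2)=1$. Put $h_\theta(s)=s+\theta\varphi(s)$, where $\theta$ has a symmetric Gevrey density $\pi$ supported on $\{|\theta|\sup|\varphi'|\le1/2\}$. For $\omega\ge1$, the templates are
$$\mu_\pm(s)=(s,\pm\psi(s)),\qquad\psi(s)=\omega^{-\beta}\rho(s)\cos\{\omega(s-\tfrac12)\}.$$

The Hölder norm of $\psi$ of order $\beta\ge1$ is bounded uniformly in $\omega$. Hence the assumptions of Theorem 2 hold with fixed constants. On $\mathcal M$, take $f(x,v)=e^{-\lambda x}/Ee^{-\lambda\varepsilon}$, and cut it off smoothly outside. Then $u_f=e_\lambda$, so (S.8) gives (C3).

*Indistinguishability.* Given times $t_1,\dots,t_m$, the observations $(x_j,v_j)$ have density
$$p_\pm=\int\pi(\theta)\prod_{j=1}^m\varrho(x_j-g_\theta(t_j))\,\frac{1\pm v_j\psi(g_\theta(t_j))}2\,d\theta .$$
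When the product is expanded, only index sets $I$ of odd size contribute to $p_+-p_-$.

Wherever $\rho(g_\theta(t))\ne0$, we have $g_\theta(t)=t-\theta$. A product of an odd number of factors $\cos\{\omega(t_j-\theta-\frac12)\}$ is a combination, with bounded coefficients, of terms $e^{\mathrm il\omega\theta}$ with $l$ odd. Therefore $p_+-p_-$ is a bounded combination of Fourier transforms, at frequencies of modulus at least $\omega$, of the functions
$$\theta\mapsto\pi(\theta)\prod_{j=1}^m\varrho(x_j-g_\theta(t_j))\prod_{j\in I}\rho(g_\theta(t_j)).$$
The map $(\theta,t)\mapsto g_\theta(t)$ is Gevrey by the implicit function theorem. These functions are thus compactly supported and Gevrey, uniformly in $(x_j,t_j)_{j\le m}$. Hence $|p_+-p_-|\le Ce^{-c\omega^\gamma}$, with constants depending on $m$.

The total variation distance between the two samples of $n$ subjects is at most $Cne^{-c\omega^\gamma}$. It tends to zero for $\omega=(2c^{-1}\log n)^{1/\gamma}$. Since $d(\mu_+(\frac12),\mu_-(\frac12))=2\omega^{-\beta}$, the events that an estimator has uniform error below $\omega^{-\beta}$ in the two models are disjoint. The two error probabilities therefore sum to at least $1-o(1)$. ∎

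### S.4 Proofs of Results in Section 5

*Proof of Corollary 2.* (a) Add $F$ and $F'$ to $\mathcal F_n$, and first keep $N$ fixed. By (C2) and (S.5), $\sqrt\alpha\|\hat v_{\lambda,F}\|=o_P(1)$. Also, the $L^2(\xi)$ distance between $\hat v_{\lambda,F}\cdot\chi(0)$ and $\int e_\lambda u_f\,ds$ is $o_P(1)$. The same statements hold for $F'$.

By the third bound in Lemma S.3, $\hat\Sigma_{F,F'}(s,s')$ therefore converges in probability, uniformly in $s,s'$, to
$$E\Big[\int_0^1W_N(v,s)u_f(v)\,dv\int_0^1W_N(v,s')u_{f'}(v)\,dv\Big].$$
By (P2) and Lemma S.2, this is within $CN^{-\min(\beta,1)}$ of $E[u_f(s)u_{f'}(s')]$. A diagonal argument completes the proof.

(b) Let $g_0$ and $y_0$ belong to the new subject. The bias and variance bounds for $K_{b_0}$ give $\int\|\hat y_0-y_0\|\,dt=O_P(m_0^{-1/3})=O_P(\sqrt\alpha)$. Apply (S.2) conditionally on the sparse sample, and then (S.5). This yields
$$\delta:=\int_0^1|\hat f_1\cdot\hat y_0(t)-e^{-g_0(t)}|\,dt=O_P(\kappa(e_1))=o_P(1).$$
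Since $h_0(s)=\operatorname{Leb}\{t:e^{-g_0(t)}\ge e^{-s}\}$, for every $\eta>0$ and every $s$ we have
$$|\hat h_0(s)-h_0(s)|\le\operatorname{Leb}\{t:|e^{-g_0(t)}-e^{-s}|\le\eta\}+\frac\delta\eta\le2\sup_{|v-v'|\le3\eta}|h_0(v)-h_0(v')|+\frac\delta\eta .$$
Let $\min(n,m_0)\to\infty$ and then $\eta\to0$, using the uniform continuity of $h_0$. ∎
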